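\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf A short proof of existence and uniqueness of the penalized MLE
in the generalized Bradley-Terry-$\varepsilon$ models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For sparse paired comparisons, the maximum likelihood estimate (MLE) of the
merits often fails to exist. Yan (2016) added $\varepsilon$ wins and
$\varepsilon$ losses to every pair that has met, and gave conditions under
which the resulting penalized MLE exists and is unique in four models with
ties or home-field advantage. We prove this theorem in full by one short
argument that covers all four models. When the likelihood is written in terms
of the merit ratios of the pairs that have met, its maximizer exists by an
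explicit bound and is unique by the Cauchy-Schwarz inequality. Neither step
uses connectivity, which is needed only to recover the parameters from the
ratios. The argument also gives the exact condition in the two home-field
models, where Yan's condition is sufficient but not necessary.
\end{abstract}

\section{Introduction}

For paired comparisons among $t\ge2$ objects, the model of Zermelo (1929) and
Bradley and Terry (1952) assigns a merit $u_i>0$ to object $i$ and lets $i$
beat $j$ with probability $u_i/(u_i+u_j)$. Write $a_{ij}$ for the number of
wins of $i$ over $j$, and let $\mathbf u$ range over
\[
\Omega=\Big\{\mathbf u\in\mathbb R^t:\ u_i>0,\ \sum_i u_i=1\Big\}.
\]
The MLE exists and is unique exactly under the following condition
[Ford (1957)].

\medskip\noindent
Condition A. The directed graph with an arc $i\to j$ whenever $a_{ij}>0$ is
strongly connected.
\medskip

One unbeaten team is enough to violate Condition A. Conner and Grant (2000)
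therefore added $\varepsilon>0$ to every $a_{ij}$ with $i\ne j$ [see Glickman
(2026) for a recent study of such pseudo-games]. Yan (2016) perturbed only the
pairs that have met, and carried the method over to models with ties and
home-field advantage. The main result of that paper, its Theorem~2, gives
conditions for the existence and uniqueness of the penalized MLE (PMLE).

Yan's proof follows Ford (1957) and Hunter (2004). For existence, it examines
five ways of approaching the boundary of the parameter space, one of them by
an argument along directed paths. For uniqueness, it proves strict concavity
of the log-likelihood by H\"older's inequality and traces the equality case
through the comparison graph. Both parts are written out for one model, and
the other three are left to analogy or to modifications of Hunter's argument.
We know of no later proof of the whole theorem. The closest related work uses
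separation criteria of the kind given by Albert and Anderson (1984) for
logistic regression. Butler and Whelan (2004) applied these to order effects
and Davidson's ties. Dong et al.\ (2024) characterized identifiability and
unique existence of the MLE in a covariate model that includes home-field
advantage without ties. These results do not cover the Rao-Kupper model.

In this paper, we prove Yan's theorem in coordinates that separate the
maximization from the graph. One inequality then replaces the boundary cases,
and the graph enters only through the equations $d_j=d_i+g$ along its edges.
The proof takes no derivatives and uses no earlier result on likelihoods.
Section 2 recalls the perturbation. Section 3 states the theorem and derives
it from two lemmas. Two examples are given in Section 4, and Section 5
discusses the sources of the argument. The lemmas are proved in Appendix A.

\section{Singular perturbation method}

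Let $n_{ij}$ count all comparisons between $i$ and $j$, including ties when
these are possible. Condition A is replaced by a condition on the design.

\medskip\noindent
Condition B. The undirected graph with an edge $\{i,j\}$ whenever $n_{ij}>0$
is connected.
\medskip

We use one notation for all the models. Without home-field advantage, let $E$
be the set of pairs $(i,j)$ with $i<j$ and $n_{ij}>0$. With home-field
advantage, let $E$ be the set of ordered pairs $(i,j)$ such that $i$ has
hosted $j$. We assume that $E$ is nonempty, since otherwise the likelihood is
constant and the theorem below is trivial.

Among the comparisons belonging to $e=(i,j)\in E$, let $a_e$ be $\varepsilon$
plus the number won by $i$, let $b_e$ be $\varepsilon$ plus the number won by
$j$, and let $c_e$ be the number of ties. Thus
\[
a_e\ge\varepsilon,\qquad b_e\ge\varepsilon,\qquad c_e\in\{0,1,2,\ldots\}.
\]
If $p_e$, $q_e$ and $r_e=1-p_e-q_e$ are the probabilities of these three
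outcomes, Yan's penalized likelihood is
\begin{equation}\label{lik}
L=\prod_{e\in E}p_e^{a_e}\,q_e^{b_e}\,r_e^{c_e}.
\end{equation}
The last factor is omitted in models without ties. A PMLE is a maximizer of
\eqref{lik} over the parameter space.

\section{Generalized Bradley-Terry-$\varepsilon$ models}

In the model of Rao and Kupper (1967), the probabilities for $e=(i,j)$ are
\begin{equation}\label{RK}
p_e=\frac{u_i}{u_i+\theta u_j},\qquad
q_e=\frac{u_j}{u_j+\theta u_i},\qquad
r_e=(\theta^2-1)p_eq_e.
\end{equation}
In the model of David (1988, page 144), they satisfy\footnote{In the arXiv
version of Yan (2016), two denominators in the display of this model have
$\theta$ in place of $\gamma$, and the second bracket of its likelihood has
$t_{ij\cdot i}$ in place of $t_{ij\cdot j}$. We have corrected these
misprints.}
\begin{equation}\label{Dav}
p_e:q_e:r_e=\gamma u_i:u_j:\theta\sqrt{u_iu_j}.
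\end{equation}
Here $\theta$ governs ties and $\gamma$ is the home-field advantage. The model
of Davidson (1970) and the home-field model [Davidson and Beaver (1977);
Agresti (1990)] are obtained by fixing one parameter in \eqref{Dav}. With
$\mathbf u\in\Omega$ throughout, Yan's penalized likelihoods are the following
instances of \eqref{lik}.

\begin{center}
\begin{tabular}{llcll}
\hline
 & model & probabilities & ties & home field\\
\hline
$L_1$ & Bradley-Terry-$\varepsilon$ & \eqref{Dav} & $\theta=0$ & $\gamma=1$\\
$L_2$ & Rao-Kupper-$\varepsilon$    & \eqref{RK}  & $\theta>1$ & $\gamma=1$\\
$L_3$ & Davidson-$\varepsilon$      & \eqref{Dav} & $\theta>0$ & $\gamma=1$\\
$L_4$ & home-field-$\varepsilon$    & \eqref{Dav} & $\theta=0$ & $\gamma>0$\\
$L_5$ & David-$\varepsilon$         & \eqref{Dav} & $\theta>0$ & $\gamma>0$\\
\hline
\end{tabular}
\end{center}

For the last two models, Yan used a condition that implies Condition B.

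\medskip\noindent
Condition C. However the teams are split into two nonempty groups, each group
contains a team that has hosted a team of the other group.

\begin{theorem}[Yan (2016), Theorem 2]\label{main}
Let $\varepsilon>0$.\\
(a) Each of $L_2$ and $L_3$ has exactly one PMLE if and only if Condition B
holds and some comparison is tied.\\
(b) Under Condition C, $L_4$ has exactly one PMLE.\\
(c) Under Condition C, $L_5$ has exactly one PMLE provided that some
comparison is tied.
\end{theorem}

The proof uses the coordinates
\[
x_e=\frac{\gamma u_i}{u_j}\quad\text{for } e=(i,j)\in E,
\qquad \nu=\frac{\theta}{\sqrt\gamma}.
\]
In these coordinates, \eqref{RK} and \eqref{Dav} become, respectively,
\begin{align}
\frac1{p_e}&=1+\frac{\nu}{x_e},&
\frac1{q_e}&=1+\nu x_e,&
r_e&=(\nu^2-1)p_eq_e,\label{RKx}\\
\frac1{p_e}&=1+\frac1{x_e}+\frac{\nu}{\sqrt{x_e}},&
\frac1{q_e}&=1+x_e+\nu\sqrt{x_e},&
r_e&=\nu\sqrt{p_eq_e}.\label{Davx}
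\end{align}
Hence $L$ is a continuous positive function of $(\mathbf x,\nu)$ alone.

Let $X$ be the set of values of $\mathbf x=(x_e)_{e\in E}$. Rescaling
$\mathbf u$ does not change $\mathbf x$, and
$\log x_e=\log\gamma+\log u_i-\log u_j$, so $\log X$ is a linear subspace of
$\mathbb R^E$. In particular, $X$ is closed in $(0,\infty)^E$ and contains the
coordinatewise geometric mean of any two of its points. Since $\theta$ varies
independently of $(\mathbf u,\gamma)$, the set of values of $(\mathbf x,\nu)$
is $X\times N$. Here $N=(1,\infty)$ for $L_2$, $N=(0,\infty)$ for $L_3$ and
$L_5$, and $N=\{0\}$ for $L_1$ and $L_4$.

Theorem \ref{main} rests on two lemmas, proved in Appendix A. The first
maximizes $L$ in the new coordinates, for an arbitrary design. The second
returns to the original parameters.

\begin{lemma}\label{max}
If the model allows ties and none is observed, then $L$ has no maximizer on
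$X\times N$. In every other case it has exactly one.
\end{lemma}

\begin{lemma}\label{ident}
(a) Assume Condition B for $L_1,L_2,L_3$ and Condition C for $L_4,L_5$. Then
each point of $X\times N$ comes from exactly one parameter value
$(\mathbf u,\theta,\gamma)$.\\
(b) If Condition B fails, each point of $X\times N$ comes from more than one
parameter value.
\end{lemma}

The PMLEs are precisely the parameter values whose coordinates maximize $L$ on
$X\times N$. Thus Lemmas \ref{max} and \ref{ident}(a) give all the sufficiency
statements of Theorem \ref{main}, and Lemmas \ref{max} and \ref{ident}(b) give
the necessity in part (a). They also show that $L_1$ has exactly one PMLE if
and only if Condition B holds, which is Yan's Theorem 1(a).

\begin{remark}\label{sharp}
Yan (2016, Remark 1) asked whether Condition C is necessary. It is not.
Consider the following requirement.

\medskip\noindent
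Condition D. There are no real numbers $h_1,\ldots,h_t$ such that $h_j=h_i+1$
whenever $i$ has hosted $j$.
\medskip

\noindent
Then $L_4$ has exactly one PMLE if and only if Conditions B and D hold, and
$L_5$ has exactly one if and only if these conditions hold and some comparison
is tied. The few extra lines of proof are at the end of Appendix A.
\end{remark}

\section{Numerical examples}

Both examples concern $L_4$ and violate Conditions A and C. A pair that has
met once, with a win for the host, contributes the factor
$x_e^{1+\varepsilon}/(1+x_e)^{1+2\varepsilon}$. Its only maximizer is
$x_e=\rho=1+1/\varepsilon$.

\medskip
\textit{Example 1.} Let $t=2$, with a single game in which team 1 hosts and
beats team 2. Every $\mathbf u\in\Omega$, together with
$\gamma=\rho u_2/u_1$, is a PMLE. The maximizer in Lemma \ref{max} is unique,
but Condition D fails and the parameters cannot be recovered from it.

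\medskip
\textit{Example 2.} Let $t=3$ and $E=\{(1,2),(2,3),(1,3)\}$, with one game for
each pair, won by the host. Since $\gamma=x_{12}x_{23}/x_{13}$, the equations
$x_{12}=x_{23}=x_{13}=\rho$ have the single solution $\gamma=\rho$,
$\mathbf u=(1/3,1/3,1/3)$. This is the unique PMLE, although team 3 never
plays at home. If one tie is added to any of the three pairs, $L_5$ also has a
unique PMLE by Remark \ref{sharp}. Thus the necessity of Condition C asserted
in Lemma 1(b),(c) of Yan (2016) does not hold. That assertion is not part of
Theorem \ref{main}.

\section{Discussion}

The tools used here are classical. Obtaining the MLE by compactness goes back
to Zermelo (1929) and Ford (1957). Our use of the Cauchy-Schwarz inequality is
the midpoint case of Hunter's (2004) use of H\"older's inequality. Taking
geometric means in sums of monomials is the basic device of geometric
programming [Duffin, Peterson and Zener (1967)], which Mazumdar and Jefferson
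(1983) applied to multinomial likelihoods. Finding the fitted values before
the parameters is standard for log-linear models [Haberman (1974)]. Conditions
B and D together are the rank condition of Dong et al.\ (2024, Proposition 1),
specialized to the home-field covariate.

The simplification comes from combining \eqref{RKx} and \eqref{Davx} with the
bounds $a_e,b_e\ge\varepsilon$. In the original parameters, a merit can tend
to zero while $\gamma$ tends to infinity, and the two effects can cancel, as
they do in Example 1. A boundary analysis there has to use the graph to
exclude such joint limits. In the new coordinates each $x_e$ is bounded by its
own factor of the likelihood, and the same factor shows that two maximizers
agree in $x_e$. Nothing has to be passed from one pair to another. Moreover,
the tie probability is expressed through $p_e$ and $q_e$, so the Rao-Kupper
model needs only one more algebraic identity than the others.

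\section*{Appendix A}

\begin{proof}[Proof of Lemma \ref{max}]
Suppose that the model allows ties and none is observed. By \eqref{RKx} and
\eqref{Davx}, $L=\prod_e p_e^{a_e}q_e^{b_e}$ is strictly decreasing in $\nu$
on the open interval $N$, so it has no maximizer. From now on we exclude this
case.

\textit{Existence.} Fix a value $\delta>0$ taken by $L$, and consider any
point at which $L\ge\delta$. No factor of \eqref{lik} exceeds 1, so
$p_e^\varepsilon\ge\delta$ and $q_e^\varepsilon\ge\delta$ for every $e$. By
\eqref{Davx}, or by \eqref{RKx} with $\nu>1$,
\[
\max\{x_e,\,1/x_e,\,\nu\}\le\max\{1/p_e,\,1/q_e\}\le\delta^{-1/\varepsilon}.
\]
If the model allows ties, a pair with $c_e\ge1$ also gives
$\delta\le r_e\le\nu^2-1$ in \eqref{RKx} and $\delta\le r_e\le\nu$ in
\eqref{Davx}. Since $X$ is closed in $(0,\infty)^E$, the set $\{L\ge\delta\}$
lies in a compact subset of $X\times N$. Hence $L$ attains its maximum.

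\textit{Uniqueness.} Let $(\mathbf x,\nu)$ and $(\mathbf x',\nu')$ be
maximizers. Their coordinatewise geometric mean lies in $X\times N$, and we
mark values at that point with a bar. For nonnegative $m_k$ and $m_k'$, the
Cauchy-Schwarz inequality gives
\begin{equation}\label{CS}
1+\sum_k\sqrt{m_km_k'}\le
\Big(1+\sum_k m_k\Big)^{1/2}\Big(1+\sum_k m_k'\Big)^{1/2}.
\end{equation}
Because both sums on the right begin with 1, equality forces $m_k=m_k'$ for
all $k$. Applying \eqref{CS} to the monomials in $1/p_e$ and in $1/q_e$, we
get
\begin{equation}\label{mid}
\bar p_e\ge\sqrt{p_ep_e'},\qquad \bar q_e\ge\sqrt{q_eq_e'}.
\end{equation}
It follows that $\bar r_e\ge\sqrt{r_er_e'}$. This is immediate in
\eqref{Davx}, and in \eqref{RKx} it follows from
\[
(\bar\nu^2-1)^2=(\nu\nu'-1)^2=(\nu^2-1)(\nu'^2-1)+(\nu-\nu')^2 .
\]
Therefore $\bar L\ge\sqrt{LL'}=\max L$. As $a_e,b_e>0$, neither inequality in
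\eqref{mid} can be strict. So every monomial in $1/p_e$ and $1/q_e$ has the
same value at the two maximizers. These monomials include $\nu/x_e$ and
$\nu x_e$ in \eqref{RKx}, and $x_e$ and $\nu\sqrt{x_e}$ in \eqref{Davx}. In
either case $x_e=x_e'$ for every $e$, and $\nu=\nu'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ident}]
(a) Suppose that $(\mathbf u,\theta,\gamma)$ and
$(\mathbf u',\theta',\gamma')$ have the same coordinates. Put
$d_i=\log(u_i'/u_i)$ and $g=\log(\gamma'/\gamma)$. Then
\begin{equation}\label{edge}
d_j=d_i+g\qquad\text{for all }(i,j)\in E.
\end{equation}
For $L_1,L_2,L_3$ we have $g=0$. For $L_4,L_5$, Condition C implies that every
team has hosted another. Applying \eqref{edge} to a team with the largest
$d_i$ gives $g\le0$, and to a team with the smallest $d_i$ gives $g\ge0$. So
$g=0$ in all cases. By Condition B, all the $d_i$ are then equal, and the
normalization gives $\mathbf u'=\mathbf u$. Finally, $\gamma'=\gamma$ and
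$\theta'=\nu\sqrt\gamma=\theta$.

(b) Double the merits in one connected component and renormalize. This changes
$\mathbf u$ and preserves $(\mathbf x,\nu)$.
\end{proof}

\begin{proof}[Proof of Remark \ref{sharp}]
If $g\ne0$ in \eqref{edge}, then $h_i=d_i/g$ violates Condition D. Hence Lemma
\ref{ident}(a) remains true with Conditions B and D in place of Condition C.
Conversely, suppose that $h_1,\ldots,h_t$ violate Condition D. Replacing
$(u_i,\theta,\gamma)$ by $(2^{h_i}u_i,\sqrt2\,\theta,2\gamma)$ and
renormalizing changes $\gamma$ and preserves $(\mathbf x,\nu)$. The claim now
follows from Lemmas \ref{max} and \ref{ident}(b).
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\small
\item Agresti, A. (1990). \emph{Categorical Data Analysis}. Wiley, New York.

\item Albert, A. and Anderson, J. A. (1984). On the existence of maximum
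likelihood estimates in logistic regression models. \emph{Biometrika} 71,
1--10.

\item Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete
block designs: I. The method of paired comparisons. \emph{Biometrika} 39,
324--345.

\item Butler, K. and Whelan, J. T. (2004). The existence of maximum likelihood
estimates in the Bradley-Terry model and its extensions. arXiv:math/0412232.

\item Conner, G. R. and Grant, C. P. (2000). An extension of Zermelo's model
for ranking by paired comparisons. \emph{European J. Appl. Math.} 11,
225--247.

\item David, H. A. (1988). \emph{The Method of Paired Comparisons}, 2nd ed.
Griffin, London.

\item Davidson, R. R. (1970). On extending the Bradley-Terry model to
accommodate ties in paired comparison experiments. \emph{J. Amer. Statist.
Assoc.} 65, 317--328.

\item Davidson, R. R. and Beaver, R. J. (1977). On extending the Bradley-Terry
model to incorporate within-pair order effects. \emph{Biometrics} 33,
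693--702.

\item Dong, P., Han, R., Jiang, B. and Xu, Y. (2024). Statistical ranking with
dynamic covariates. arXiv:2406.16507.

\item Duffin, R. J., Peterson, E. L. and Zener, C. (1967). \emph{Geometric
Programming}. Wiley, New York.

\item Ford, L. R., Jr. (1957). Solution of a ranking problem from binary
comparisons. \emph{Amer. Math. Monthly} 64(8, Part 2), 28--33.

\item Glickman, M. E. (2026). Regularization in paired comparison models via
pseudo-games and phantom players. arXiv:2606.03805.

\item Haberman, S. J. (1974). \emph{The Analysis of Frequency Data}.
University of Chicago Press.

\item Hunter, D. R. (2004). MM algorithms for generalized Bradley-Terry
models. \emph{Ann. Statist.} 32, 384--406.

\item Mazumdar, M. and Jefferson, T. R. (1983). Maximum likelihood estimates
for multinomial probabilities via geometric programming. \emph{Biometrika} 70,
257--261.

\item Rao, P. V. and Kupper, L. L. (1967). Ties in paired-comparison
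experiments: a generalization of the Bradley-Terry model. \emph{J. Amer.
Statist. Assoc.} 62, 194--204.

\item Yan, T. (2016). Ranking in the generalized Bradley-Terry models when the
strong connection condition fails. \emph{Comm. Statist. Theory Methods} 45,
340--353. arXiv:1411.1168; statement numbers refer to the arXiv version.

\item Zermelo, E. (1929). Die Berechnung der Turnier-Ergebnisse als ein
Maximumproblem der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 29, 436--460.
\end{list}

\end{document}
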